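# Optimality of Random Binning Features: Exact Speedup and the Gain from Adaptivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Binning (RB) approximates the Laplacian kernel by a sparse feature matrix, and in practice it often converges much faster than dense random features of the same cost. We determine its speedup and show that, in high dimension, no data-oblivious feature map can substantially improve it. Let $1/\kappa$ be the average entry of the kernel matrix. With $R$ nonzeros per point, RB converges in objective value at rate $1/(\sqrt\kappa R)$ or better. Among all normalized oblivious maps this is the best worst-case rate, including the leading constant as $\kappa\to\infty$. Optimality also holds instance by instance: for every dataset with one irrelevant binary attribute appended, no unbiased oblivious map improves on RB by more than a factor 28 on all isometric copies of that dataset. We then show that looking at the unlabeled data squares the speedup. Sampling bins around random data points gives rate $1/(\kappa R)$, which is optimal for data-dependent maps, and the upper bound extends to the Gaussian and Matérn kernels. A similar separation holds for spectral approximation, where $\tilde O(d_\lambda/\sqrt\kappa)$ nonzeros per point suffice for statistical dimension $d_\lambda$.

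## 1 Introduction

A kernel machine on $N$ samples involves a dense $N\times N$ matrix $K$. A standard remedy is to replace $K$ by $ZZ^T$ for an explicit feature matrix $Z$ and train a linear model. Each pass of an iterative solver then costs the number of nonzeros of $Z$. The quantity that matters is therefore the accuracy obtained from $R$ nonzeros per row.

Most of the theory concerns dense $Z$. Random Fourier features [2] converge at rate $1/R$ in objective value [3], and their statistical behavior is well understood [4]. Leverage-score sampling and sketching reduce the number of columns to roughly the statistical dimension $d_\lambda$ [5, 6, 7]. Under optimal importance sampling, all decompositions of a kernel have the same average variance per column [8].

Sparse features behave differently. RB [2] hashes each point into one bin of each of $R$ random grids. Wu, Yen, Chen and Yan [1] observed that it can beat dense features by orders of magnitude, and stated a speedup proportional to a lower bound on the expected number of occupied bins. Later work computed its Frobenius error [9]. It was also shown that $O(\lambda^{-1}\log N)$ grids give a spectral approximation, which is tight on worst-case data [10]. Hashing has been used for density estimation [11, 12] and extended to further kernels, although it cannot represent the Gaussian [13]. Other sparse maps are available in low dimension [14].

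The question raised in [1] is whether some feature maps of a kernel converge faster than others. We answer its strongest form: which map converges fastest per nonzero, and how fast? The answer involves

$$\kappa=\frac{N^2}{\mathbf 1^TK\mathbf 1},$$

the inverse probability that two random samples share a bin. We make four contributions.

First, we determine the rate of RB on every dataset. The speedup is at least $N/\|A\|\ge\sqrt\kappa$, where $A$ is the kernel matrix at twice the bandwidth. We also give a counterexample to the convergence theorem stated in [1].

Second, we prove that RB is optimal among data-oblivious maps, both instance by instance and in the worst case. This is our main result. The competing features may be signed, unbounded and arbitrarily dependent.

Third, we introduce *anchored features*, which use the unlabeled data and attain the speedup $\kappa$. They exist for every kernel that has a nonnegative feature decomposition. For the Laplacian kernel we prove matching lower bounds.

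Finally, we treat spectral approximation. Adaptive sampling of bins improves the nonzero count of [10] by a factor $\kappa$, and that of dense leverage-score methods by a factor $\sqrt\kappa$. Oblivious maps gain at most $\tilde O(\sqrt\kappa)$ over [10], even when they are biased.

| Feature maps | Best worst-case rate for a given $\kappa$ | Attained by |
|---|---|---|
| Dense, with independent columns | $\Theta(1/R)$ | Random Fourier |
| Oblivious | $(1-o(1))/(\sqrt\kappa R)$ | Random Binning |
| Data-dependent | $\Theta(1/(\kappa R))$ | Anchored features |

## 2 Feature Maps and Their Rate of Convergence

Unless stated otherwise, $k(x,y)=e^{-\|x-y\|_1}$. Other bandwidths follow by rescaling. A dataset $\mathcal D=(x_1,\dots,x_N)$ may have any dimension and may contain repeated points.

### 2.1 Learning with Approximate Features

Let $\mathcal H$ be the RKHS of $k$, and let $L$ be a convex loss with $\beta$-Lipschitz derivative. For a random matrix $Z$ with rows $z_n$, we compare

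$$F(f)=\frac\lambda2\|f\|_{\mathcal H}^2+\frac1N\sum_nL(f(x_n),y_n),\qquad \hat F(w)=\frac\lambda2\|w\|^2+\frac1N\sum_nL(w^Tz_n,y_n).$$

The minimizer of $F$ has the form $f^*=\sum_n\alpha_nk(x_n,\cdot)$. We write $\hat K=ZZ^T$.

**Definition 1.** The matrix $Z$ has *sparsity* $R$ if $E\,\mathrm{nnz}(Z)\le NR$. It is *normalized* if $E\operatorname{tr}\hat K\le N$, and *unbiased* if $E\hat K=K$.

An *oblivious map of sparsity $R$* consists of one random function $z:\mathbb R^d\to\ell_2$ for each $d$, such that $E|\operatorname{supp}z(x)|\le R$ for all $x$. It is applied to a dataset by setting $z_n=z(x_n)$.

**Definition 2.** The *rate* $\eta(Z,\mathcal D)$ is the least $\eta\in[0,\infty]$ such that, for all labels, all losses as above and all $\lambda>0$,

$$E\min_w\hat F(w)-F(f^*)\le\frac\beta2\,\eta\,\|f^*\|^2_{\mathcal H}.$$

This is the form of guarantee studied in [1, 3]. Normalization prevents a map from evading the regularizer by scaling up its features.

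**Lemma 1.** *Let $Z$ be normalized. If $Z$ is biased, then $\eta=\infty$. If $Z$ is unbiased, then $\eta$ is the least number with*

$$E(\hat K-K)^2\preceq N\eta K.\tag{1}$$

*Proof.* Suppose a random $w$ satisfies $E\|w\|^2=\alpha^TK\alpha$ and $EZw=K\alpha$. Smoothness of the loss gives

$$E\hat F(w)-F(f^*)\le\frac{\beta}{2N}E\|Zw-K\alpha\|^2.\tag{2}$$

For unbiased $Z$ we may take $w=Z^T\alpha$, so (1) is sufficient.

Conversely, fix $\alpha$ and use the square loss with labels $y=(K+N\lambda I)\alpha$. Then $f^*$ has coefficients $\alpha$, and expanding the square gives

$$\hat F(w)-F(f^*)=\frac1{2N}\|Zw-K\alpha\|^2+\frac\lambda2\|w-Z^T\alpha\|^2-\frac\lambda2\alpha^T(\hat K-K)\alpha.\tag{3}$$

If $\eta<\infty$, letting $\lambda\to\infty$ shows that $E\hat K\succeq K$. Normalization then forces $E\hat K=K$, so the last term of (3) has mean zero. As $\lambda\to\infty$, the minimum over $w$ of the other two terms increases to $\frac1{2N}\|(\hat K-K)\alpha\|^2$. Monotone convergence gives (1). ∎

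### 2.2 Random Grids

A random grid has, independently in each coordinate, a width with density $\delta e^{-\delta}$ and a uniform offset. An interval of length $t$ in one coordinate is left uncut with probability $e^{-t}$ [2]. RB draws $R$ independent grids and uses the indicators of their bins, scaled by $R^{-1/2}$. It is oblivious and unbiased, and has sparsity $R$.

The range of three real numbers is half the sum of their pairwise distances. Hence

$$\Pr[x,x',x''\text{ share a bin}]=\sqrt{k(x,x')\,k(x',x'')\,k(x,x'')}.\tag{4}$$

Three-point collision probabilities also underlie the variance bounds for density estimation in [11, 12].

## 3 The Speedup of Random Binning

Let $A_{ij}=\sqrt{K_{ij}}$, and let $M=A\circ A^2$, where $\circ$ is the entrywise product and $A^2$ is the matrix square. Let $\theta(\mathcal D)$ be the least number with $M\preceq N\theta K$.

**Theorem 1.** *RB with $R$ grids satisfies $E(\hat K-K)^2=(M-K^2)/R$, and*

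$$\eta(\mathrm{RB},\mathcal D)\le\frac{\theta(\mathcal D)}R\le\frac{\|A\|}{NR}\le\frac1{\sqrt\kappa\,R}.$$

*Proof.* Let $P$ be the 0/1 collision matrix of one grid. The entry $(P^2)_{ij}$ counts the indices $l$ for which $x_i,x_l,x_j$ share a bin. By (4), $EP^2=M$. Independence of the grids gives the identity, and Lemma 1 gives the first inequality.

Since $A$ is a kernel matrix, $A\succeq0$ and $A^2\preceq\|A\|A$. The Schur product theorem yields

$$M\preceq\|A\|\,A\circ A=\|A\|K.$$

Finally, $\|A\|^2\le\|A\|_F^2=\mathbf 1^TK\mathbf 1=N^2/\kappa$. ∎

**A counterexample to the earlier bound.** Let $\kappa'$ be the expected reciprocal of the largest fraction of the data lying in one bin. Theorem 1 of [1] bounds the expected objective gap to any reference $w^*$ by $\beta\|w^*\|^2/(\kappa'(R-c))$. Here $c=\lceil2\kappa'\Delta_0/(\beta\|w^*\|^2)\rceil$, and $\Delta_0$ is the gap at $w=0$.

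Take the cube $\{0,s\}^m$ with $p=1-e^{-s}=8/m$. Use the square loss, with labels $\pm1$ given by the first coordinate. Then $\kappa'=(1+p)^m$, and the minimum-norm interpolant has $\|w^*\|^{-2}=\frac p2(1-\frac p2)^{m-1}$.

Let $R=m/8$, let $m\to\infty$, and make the regularization negligible. Then $c=1$, and the stated bound tends to $2e^{-4}<0.04$. However, with probability tending to $1/e$ no grid cuts the first coordinate, and in that case the loss is at least $1/2$. The true gap therefore exceeds $0.18$. The argument in [1] assumes, without proof, a nonnegative correlation between the number of bins and the size of the gradient.

## 4 Optimality among Oblivious Feature Maps

An oblivious map can be exact on one dataset fixed in advance. To exclude this, we test it on all *isometric copies* of the dataset: all datasets, of any dimension, with the same kernel matrix. RB has the same rate on every copy.

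### 4.1 Second Moments of an Arbitrary Map

Fix an expansion $f=\sum_i\alpha_ik(x_i,\cdot)$ and a query point $x$. Write $\hat f(x)=\sum_i\alpha_i\langle z(x_i),z(x)\rangle$, and define

$$g_{ij}=\tfrac12\big(\|x-x_i\|_1+\|x-x_j\|_1-\|x_i-x_j\|_1\big),$$

$$p(u)=\sum_{i,j}\alpha_i\alpha_j\,k(x,x_i)\,k(x,x_j)\,e^{ug_{ij}}.$$

Let $I_i$ be the disjoint union, over the coordinates, of the intervals between $x$ and $x_i$. Then $g_{ij}=|I_i\cap I_j|$ is a Gram matrix. By the Schur product theorem, $p$ has nonnegative Taylor coefficients. Also $p(0)=f(x)^2$, and (4) gives

$$\operatorname{Var}_{\rm RB}\hat f(x)=\frac{p(1)-p(0)}{R}.\tag{5}$$

The next lemma shows that every oblivious map is governed by the same function $p$. Noise operators on the cube were used for lower bounds on hashing in [15]. Here we apply them to the tensor square of the feature map.

**Lemma 2.** *Let $z$ be an unbiased oblivious map of sparsity $R$. Suppose $E\|z(x)\|^4$ is bounded uniformly over all $x$ in all large dimensions. Then there is a finite measure $\nu$ on $[-2,2]$, of mass at least 1, with the following properties.*

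*(i) Every finite point set has a sequence of random isometric copies, independent of $z$, along which $\liminf E\hat f(x)^2\ge\int p\,d\nu$. This holds for all $x,x_i$ in the set and all $\alpha$.*

*(ii) $\int u^m\,d\nu\ge0$ for every integer $m\ge0$.*

*(iii) $\int h^2\,d\nu\ge h(1)^2/R$ for every entire function $h$ with nonnegative Taylor coefficients.*

*Proof.* **Step 1: the measure.** Consider the cube $\{0,\delta\}^d$ with $\delta=d^{-1/2}$. A *flip of weight $s$* changes each coordinate independently with probability $(1-e^{-2s\delta})/2$. Its $\ell_1$ length tends to $s$ in probability as $d\to\infty$. Let $T_s$ average a function over such a flip. Then $T_s=e^{-s\Lambda}$ with $\Lambda\succeq0$.

For functions on the cube, $L^2$ and $L^4$ refer to both a uniform point and the randomness of $z$. Unbiasedness gives $\langle z,T_sz\rangle_{L^2}\to e^{-s}$. Expanding the square then gives $\|T_sz-e^{-s}z\|_{L^2}\to0$.

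We use the subsequence splitting lemma [16]. It says that if $Y_d\ge0$ have bounded means, then along a subsequence there are $L_d\to\infty$ for which $Y_d1[Y_d\le L_d]$ is uniformly integrable. Apply it to $Y_d=\|z\|^4$ and set $v=z\,1[\|z\|^4\le L_d]$.

Then $v-z\to0$ in $L^2$, so $T_sv-e^{-s}v\to0$ in $L^2$. Both $\|v\|^4$ and $\|T_sv\|^4\le T_s\|v\|^4$ are uniformly integrable, so the latter convergence also holds in $L^4$. With $\Phi=v\otimes v$, it follows that

$$T_av\otimes T_bv-e^{-a-b}\Phi\to0\quad\text{in }L^2.\tag{6}$$

Take the spectral measure of $\Phi$ for the operator $2-\Lambda$. Its mass is $E\|v\|^4$, which is bounded and at least $1-o(1)$. Let $\nu$ be a weak limit of these measures on $[-\infty,2]$, along a further subsequence.

**Step 2: proof of (i).** The metric of a finite subset of $\ell_1$ is a sum of cut metrics with weights $c_S>0$. Choose a uniform vertex, and for each cut $S$ an independent flip of weight $c_S$. Map each point to that vertex flipped by all the cuts that contain the point.

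Let $X,X_i,X_j$ be the images of $x,x_i,x_j$. The vertex $X$ is uniform and independent of the flips. The cuts separating $x$ from both $x_i$ and $x_j$ have total weight $g=g_{ij}$. Let $a$ and $b$ be the weights separating $x$ from $x_i$ only and from $x_j$ only. By (6),

$$E[v(X_i)\otimes v(X_j)\mid X,z]=T_g(T_av\otimes T_bv)(X)=e^{-a-b}\,T_g\Phi(X)+o_{L^2}(1).\tag{7}$$

Take the inner product with $\Phi(X)$ and use $e^{-a-b-2g}=k(x,x_i)k(x,x_j)$. This gives

$$E\Big(\sum_i\alpha_i\langle v(X_i),v(X)\rangle\Big)^2\to\int p\,d\nu.\tag{8}$$

To make the copy exactly isometric, delete the coordinates used by more than one flip and rescale each displacement to length $c_S$. With probability tending to one this is possible and moves each point by $o(1)$. Otherwise use any fixed copy.

Since $E\|z(y)-z(y')\|^2=2-2k(y,y')$, the value $\hat f(x)$ on the exact copy differs from the sum in (8) by $o(1)$ in probability. The square in (8) is uniformly integrable, so (i) follows.

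**Step 3: proof of (ii).** Take $m$ independent flips of weight $s$. For $U\subseteq[m]$, let $X_U$ be $X$ flipped by those in $U$. Apply (8) to the points $X_U$, with coefficients $(-e^{-s})^{m-|U|}$ and query $X$. The function $p$ factors over the flips and equals $e^{-2sm}(e^{su}-1)^m$. Hence

$$\int(e^{su}-1)^m\,d\nu\ge0\qquad\text{for all }m\text{ and all }s>0.$$

Taking $m$ odd and large shows that $1-e^{su}\le e^{2s}-1$ on the support of $\nu$. Letting $s\to0$ confines the support to $[-2,2]$. Dividing the integral by $s^m$ and letting $s\to0$ then proves (ii).

**Step 4: proof of (iii).** With the same points, put $q=e^{-s}$ and

$$W=\sum_{U\subseteq[m]}(-1)^{|U|}v(X_U),\qquad B_s=\frac{T_s+(1-2q)I}{1-q}.$$

Summing the pairwise inner products, and summing (7) over pairs of subsets, we get

$$E\|W\|^2\to2^m(1-q)^m,\qquad E[W\otimes W\mid X,z]=(1-q)^mB_s^m\Phi(X)+o_{L^2}(1).$$

Let $\Pi(y)$ be the coordinate projection onto $\operatorname{supp}v(y)$. Every nonzero coordinate of $W$ lies in the support of some $v(X_V)$, so

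$$\|W\|^2\le\sum_{V\subseteq[m]}\|\Pi(X_V)W\|^2.$$

The relabeling $U\mapsto U\triangle V$ preserves the joint law of the points and changes $W$ only by a sign. All $2^m$ terms on the right therefore have the same mean, and

$$E\|\Pi(X)W\|^2\ge(1-q)^m-o(1).$$

In the Hilbert–Schmidt inner product, this says $\langle\Pi,B_s^m\Phi\rangle_{L^2}\ge1-o(1)$.

Sparsity gives $\|\Pi\|_{L^2}^2\le R$. For a polynomial $h$ with nonnegative coefficients, Cauchy–Schwarz now yields

$$h(1)-o(1)\le\langle\Pi,h(B_s)\Phi\rangle_{L^2}\le\sqrt R\,\|h(B_s)\Phi\|_{L^2}.$$

At the spectral point $u$, the operator $B_s$ has the value $(e^{s(u-2)}+1-2e^{-s})/(1-e^{-s})$. As $s\to0$ this tends to $u$ uniformly on $[-2,2]$. Letting $d\to\infty$ and then $s\to0$ proves (iii) for polynomials. Entire functions follow by uniform approximation. ∎

RB corresponds to $\nu=\frac1R\delta_1+(1-\frac1R)\delta_0$. This measure attains equality in (iii) for every $h$ with $h(0)=0$.

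### 4.2 Instance Optimality

Let $\mathcal D^+=\mathcal D\times\{0,1\}$ be the dataset of $2N$ points obtained by appending an irrelevant binary attribute.

**Theorem 2.** *Let $z$ be an unbiased oblivious map of sparsity $R$, and let RB use $R$ grids.*

*(a) For every dataset $\mathcal D$, with the supremum taken over the isometric copies $\mathcal D'$ of $\mathcal D^+$,*

$$\sup_{\mathcal D'}\eta(z,\mathcal D')\ \ge\ \frac{\theta(\mathcal D)}{28R}\ \ge\ \frac{\eta(\mathrm{RB},\mathcal D^+)}{28}.$$

*(b) Suppose $E\|z(x)\|^4$ is uniformly bounded. Let $f=\sum_i\alpha_ik(x_i,\cdot)$ be any expansion, and let $x$ be at $\ell_1$ distance $\tau\ge1$ from the bounding box of the $x_i$. Then, over isometric copies of these points,*

$$\sup\operatorname{Var}_z\hat f(x)\ \ge\ \min\{\tanh(\tau/4),\,e^{-1/\tau}\}\cdot\operatorname{Var}_{\rm RB}\hat f(x).$$

*Proof.* In (a) we may assume that the supremum is finite. Every point of a large enough dimension lies in a translate of $\mathcal D^+$. The diagonal of (1) then bounds $\operatorname{Var}\|z(x)\|^2$ uniformly. So Lemma 2 applies in both parts. Since $\nu$ has mass at least 1, the variance averaged over the random copies satisfies

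$$\liminf\operatorname{Var}\hat f(x)\ge\int\big(p(u)-p(0)\big)\,d\nu.\tag{9}$$

(a) Choose $\alpha$ with $\alpha^TK\alpha=1$ and $\alpha^TM\alpha=N\theta(\mathcal D)$, and place these coefficients on the points $(x_i,1)$. For the query $(x_n,0)$ we have $p(u)=e^{u-2}p_n(u)$, where $p_n$ is the function for the query $x_n$ in $\mathcal D$. By (4), $\sum_np_n(1)=\alpha^TM\alpha$.

By Lemma 2, the odd moments of $\nu$ are nonnegative and its even moments are at least $1/R$. For every $m\ge0$, the coefficients of $u^me^u$ of positive even degree sum to at least $\cosh1-1$. So (9) is at least $e^{-2}(\cosh1-1)p_n(1)/R$. Summing over $n$ and using (1),

$$\sup_{\mathcal D'}\eta(z,\mathcal D')\ge\frac{\cosh1-1}{2e^2}\cdot\frac{\theta(\mathcal D)}R\ge\frac{\theta(\mathcal D)}{28R}.$$

For a product of datasets, both $K$ and $M$ are Kronecker products. Since $\theta\le1$ on every dataset, $\theta(\mathcal D^+)\le\theta(\mathcal D)$. Theorem 1 gives the second inequality.

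(b) Passing from $x$ to its nearest point in the box lowers every $g_{ij}$ by $\tau$. Thus $p$ is a nonnegative combination of the functions $u^me^{\tau u}$. By Lemma 2(ii), each term of (9) may be replaced by a function with smaller Taylor coefficients. We choose a square and apply Lemma 2(iii).

- For $m=0$, replace $e^{\tau u}-1$ by $(e^{\tau u/2}-1)^2$. At $u=1$ this retains a fraction $\tanh(\tau/4)$.
- For even $m\ge2$, the function is already $(u^{m/2}e^{\tau u/2})^2$.
- For odd $m$, replace it by $e^{1-1/\tau}u^{m+1}e^{(\tau-1)u}$. The ratio of the coefficients of $u^{m+j}$ is $e^{1-1/\tau}\frac j\tau(1-\frac1\tau)^{j-1}\le1$. At $u=1$ this retains a fraction $e^{-1/\tau}$.

Summing and comparing with (5) completes the proof. ∎

The factor in (b) tends to 1 as $\tau$ grows. RB is thus asymptotically a minimum-variance estimator of all kernel expansions at once.

The extra attribute in (a) cannot simply be dropped. On two points at a small distance $t$, RB has rate about $1/(2R)$. The map $(\cos G(x),\sin G(x))$ has rate $O(t)$ there, where $G$ is a centered Gaussian field with $\operatorname{Var}(G(x)-G(y))=2\|x-y\|_1$.

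### 4.3 The Worst Case at a Fixed Regularization

The lower bound in Lemma 1 uses large $\lambda$. In the worst case we can work at any fixed $\lambda$ and also obtain the sharp constant.

**Theorem 3.** *Let $z$ be an unbiased oblivious map of sparsity $R$. Let $\kappa_0>1$, $q=\kappa_0^{-1/4}$ and $\lambda>0$. Over all ridge regression problems with this $\lambda$ and with $\kappa\ge\kappa_0$,*

$$\sup\frac{E\min\hat F-F(f^*)}{\frac12\|f^*\|_{\mathcal H}^2}\ \ge\ \frac{(1-q)^2}{\sqrt{\kappa_0}\,(R+q/\lambda)}.$$

*Proof.* By continuity we may work with any $q<\kappa_0^{-1/4}$ and prove the bound $q^2(1-q)^2/(R+q/\lambda)$. In the cube $\{0,s\}^d$ with $e^{-s}=q$, let $x,m,y$ be a two-step random walk from a uniform vertex.

Given $x$, the dataset consists of the endpoints $y$ of all $d^2$ walks, which include $x$ itself. Its $\kappa$ tends to $q^{-4}>\kappa_0$. Choose the labels so that $f^*=k(x,\cdot)$. By (3), twice the expected gap, averaged over $x$, is $EG$, where

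$$G=\min_w\ E_y\big(w^Tz(y)-k(x,y)\big)^2+\lambda\|w-z(x)\|^2.$$

Define $G'$ in the same way, with $k(x,y)$ replaced by $q^2$. The two targets differ with probability $1/d$, so $\sqrt{EG}\ge\sqrt{EG'}-d^{-1/2}$.

Let $C_m$ be the covariance matrix of $z$ over the neighbors of $m$. The loss term in $G'$ is at least $E_m[w^TC_mw]$. Minimizing separately for each $m$ gives

$$G'\ge E_m\big[z(x)^T\lambda C_m(C_m+\lambda I)^{-1}z(x)\big].$$

Given $m$, the point $x$ is also a uniform neighbor of $m$, so $E[z(x)z(x)^T\mid m,z]\succeq C_m$. The function $\varphi(t)=\lambda t^2/(t+\lambda)$ is convex and vanishes at 0. Jensen's inequality, used twice, gives

$$EG'\ge E\operatorname{tr}\varphi(C_m)\ge E\sum_{b\in\operatorname{supp}z(m)}\varphi\big((C_m)_{bb}\big)\ge R\,\varphi(V/R)=\frac{V^2}{R+V/\lambda},$$

where $V=E\sum_{b\in\operatorname{supp}z(m)}(C_m)_{bb}$.

Put $J=E\sum_{b\in\operatorname{supp}z(m)}z_b(y)^2$. Only common support contributes to an inner product, and the pair $(m,y)$ is exchangeable. Cauchy–Schwarz therefore gives

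$$q=E\langle z(m),z(y)\rangle\le\sqrt J\cdot\sqrt J=J.\tag{10}$$

The mean of $z$ over the neighbors of $m$ has expected squared norm at most $q^2+1/d$. Hence $V\ge q-q^2-1/d$. Let $d\to\infty$. ∎

By Lemma 1, a normalized map that is biased at some pair of points has infinite rate on every dataset containing that pair. Letting $\lambda\to\infty$ in Theorem 3 therefore gives, over all normalized oblivious maps of integer sparsity $R$,

$$\frac{(1-\kappa_0^{-1/4})^2}{\sqrt{\kappa_0}\,R}\ \le\ \inf_z\ \sup_{\mathcal D:\,\kappa\ge\kappa_0}\eta(z,\mathcal D)\ \le\ \frac1{\sqrt{\kappa_0}\,R}.$$

The upper bound is attained by RB.

## 5 Faster Convergence of Anchored Features

Consider any kernel with $k(x,x)=1$ and

$$k(x,y)=\int\phi_h(x)\phi_h(y)\,d\mu(h),\qquad\phi_h\ge0.\tag{11}$$

For the Laplacian kernel, $h$ is a grid together with one of its bins, and $\phi_h$ is the indicator of that bin. For the Gaussian kernel $e^{-\|x-y\|_2^2/2}$, take $\phi_h(x)\propto e^{-\|x-h\|_2^2}$ with $h\in\mathbb R^d$. Scale mixtures of Gaussians, including the Matérn kernels, also have this form.

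### 5.1 Sampling around Data Points

We regard $\phi_h$ as a vector in $\mathbb R^N$. The algorithm combines sampling by squared norm, as in [8], with entrywise rounding, as in [17].

> **Algorithm 1: Anchored features.** For $j=1,\dots,D$:
>
> 1. Draw an anchor $x_n$ uniformly from the data.
> 2. Draw $h$ from $\phi_h(x_n)^2\,d\mu(h)$, and set $\psi_j=\sqrt{N/D}\;\phi_h/\|\phi_h\|_2$.
> 3. Let $t_j=\|\psi_j\|_2^2/\|\psi_j\|_1$. Round each entry of $\psi_j$ below $t_j$ to $0$ or $t_j$, independently and preserving its mean. The result is column $j$ of $Z$.

For the Laplacian kernel, the algorithm draws a grid and keeps only the bin $S$ of the anchor, with weight $\sqrt{N/(D|S|)}$. Step 3 then changes nothing. For the Gaussian kernel, $h$ is the anchor plus $\mathcal N(0,I/4)$ noise.

**Theorem 4.** *For every kernel (11) and every dataset, Algorithm 1 has sparsity $R=D/\kappa$ and rate $\eta\le2/(\kappa R)$. The matrix $E\hat K-K$ is diagonal and nonnegative, with trace at most $N$. For the Laplacian kernel, $Z$ is unbiased and $\eta\le1/(\kappa R)$.*

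*Proof.* The law of $h$ is $N^{-1}\|\phi_h\|_2^2\,d\mu(h)$. Let $\Psi$ have columns $\psi_j$. These columns are independent and each has squared norm $N/D$, so

$$E\Psi\Psi^T=K,\qquad E(\Psi\Psi^T-K)^2=\frac{NK-K^2}D.$$

The expected number of nonzeros in column $j$ of $Z$ is at most

$$E\frac{\|\psi_j\|_1}{t_j}=\frac1N\int\|\phi_h\|_1^2\,d\mu(h)=\frac{\mathbf 1^TK\mathbf 1}N=\frac N\kappa.$$

The middle equality uses $\phi_h\ge0$.

The rounding errors are independent and centered. Their total variance in column $j$ is at most $t_j\|\psi_j\|_1=N/D$, which proves the claim about $E\hat K$. For $w=\Psi^T\alpha$ we have $E\|w\|^2=\alpha^TK\alpha$ and $EZw=K\alpha$. Moreover,

$$E\|Zw-K\alpha\|^2=E\|\Psi w-K\alpha\|^2+E\|(Z-\Psi)w\|^2\le\frac{2N}D\,\alpha^TK\alpha.$$

Now apply (2). Without rounding, the second term vanishes. ∎

The rate $1/D$ in the total number of bins is the rate anticipated in [1]. Anchoring attains it on every dataset.

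For the Laplacian kernel it is not necessary to hash the data $D$ times. Draw $G=\lceil D/\sqrt\kappa\rceil$ grids, and keep each bin $S$ independently with probability $\pi_S=\min\{1,D|S|/(NG)\}$ and weight $(G\pi_S)^{-1/2}$. The sparsity is still at most $D/\kappa$. The thinning adds at most $(N/D)K$ to $E(\hat K-K)^2$, so Theorem 1 gives $\eta\le2/D$.

### 5.2 Matching Lower Bounds

**Theorem 5.** *Let $Z$ be normalized with sparsity $R$. Its law may depend arbitrarily on the data.*

*(a) If the columns of $Z$ are independent and identically distributed, then $\eta\ge(1-\kappa^{-1/2})/(\kappa R)$ on every dataset.*

*(b) For all $\kappa_0\ge1$ and $R$, there is a dataset with $\kappa\ge\kappa_0$ on which every such $Z$ has $\eta\ge1/(16000\,\kappa_0R)$, whatever the dependence among its columns.*

*Proof.* By Lemma 1 we may assume that $Z$ is unbiased.

(a) Let the $D$ columns be copies of $\phi/\sqrt D$. Put $B=E\|\phi\|^2\phi\phi^T$ and $\gamma=\|K\|/N$. Then $\gamma\le\|K\|_F/N\le\kappa^{-1/2}$, and (1) gives

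$$B\preceq N(D\eta+\gamma)K.$$

Since $\operatorname{tr}B\ge(E\|\phi\|^2)^2=N^2$, we have $D\eta+\gamma\ge1$. Two applications of Cauchy–Schwarz give

$$\mathbf 1^TB\mathbf 1\ge E\frac{(\mathbf 1^T\phi)^4}{|\operatorname{supp}\phi|}\ge\frac{(\mathbf 1^TK\mathbf 1)^2}{NR/D}.$$

Hence also $D\eta+\gamma\ge D/(\kappa R)$. Combining the two bounds,

$$D\eta\ge(1-\gamma)(D\eta+\gamma)\ge(1-\gamma)\frac{D}{\kappa R}.$$

(b) Take $G=\lceil\kappa_0\rceil$ translates of the cube $\{0,1/m\}^m$, far enough apart that $\kappa\ge G$. Fix one cube, and let $R_g$ be its expected number of nonzeros per row. View the columns as functions $z_b$ on this cube, with the uniform probability measure.

Let $Q$ project onto the $m$ characters of degree one. Each is an eigenfunction of the kernel operator, with eigenvalue $\mu_1$ satisfying $m\mu_1\to e^{-1/2}/2$. So for large $m$,

$$E\sum_b\|Qz_b\|^2=m\mu_1\ge0.3,\qquad E\sum_b\|z_b\|^2=1.$$

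A linear form of norm one in independent signs has fourth moment at most 3. If $z_b$ is supported on a fraction $a$ of the cube, Cauchy–Schwarz therefore gives $\|Qz_b\|^2\le\sqrt{3a}\,\|z_b\|^2$.

It follows that the columns with $a\ge1/300$ contribute at least $0.2$ to the first sum. Their expected number is at most $300R_g$. Thus the diagonal block belonging to this cube satisfies

$$\frac{E\|\hat K_g-K_g\|_F^2}{4^m}\ge E\sum_b\|Qz_b\|^4-m\mu_1^2\ge\frac{0.04}{300R_g}-\frac1m.$$

The trace of (1) gives $\eta\ge E\|\hat K-K\|_F^2/N^2$. The $R_g$ average to at most $R$, so $\eta\ge\frac1G\big(\frac1{7500R}-\frac1m\big)$. Take $m$ large and use $G\le2\kappa_0$. ∎

The inequality $D\eta+\gamma\ge1$ also shows that dense independent features, for which $D=R$, have no speedup when $\kappa$ is large.

## 6 Spectral Approximation

Following [5, 10], call $Z$ an *$\varepsilon$-approximation* if

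$$(1-\varepsilon)(K+N\lambda I)\preceq\hat K+N\lambda I\preceq(1+\varepsilon)(K+N\lambda I).$$

The statistical dimension is $d_\lambda=\operatorname{tr}K(K+N\lambda I)^{-1}$.

**Theorem 6.** *(a) For every dataset, every $\lambda>0$ and every $\varepsilon\in(0,1)$, there is an $\varepsilon$-approximation whose columns are scaled bin indicators and whose average number of nonzeros per row is*

$$O\!\left(\frac{\log 2N}{\varepsilon^2}\,\min\Big\{\frac1{\kappa\lambda},\ \frac{d_\lambda}{\sqrt\kappa}\Big\}\right).$$

*(b) Let $\kappa_0\ge500$ and $\lambda\le1/(500\kappa_0)$. Suppose an oblivious map of sparsity $R$ gives a $\frac12$-approximation with probability at least $0.9$ on each dataset with $\kappa\ge\kappa_0$. The map may be biased and may depend on $\lambda$. Then*

$$R\ge\frac1{135\sqrt{\kappa_0}\,\lambda}.$$

*Proof.* (a) Write $K=\sum_S\omega_S\mathbf 1_S\mathbf 1_S^T$, where $\omega_S$ is the probability that $S\subseteq[N]$ is the content of a bin. We sample by leverage scores [5, 18]. Put

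$$H=(K+N\lambda I)^{-1},\qquad\ell_S=\omega_S\mathbf 1_S^TH\mathbf 1_S.$$

Keep each term independently with probability $\min\{1,C\ell_S\}$, and divide it by this probability.

After conjugation by $H^{1/2}$, the centered terms have norm at most $1/C$ and total variance at most $I/C$. The matrix Bernstein inequality [19] bounds the failure probability by $2Ne^{-3C\varepsilon^2/8}$. So $C=O(\varepsilon^{-2}\log2N)$ suffices.

We have $\sum_S\omega_S|S|\mathbf 1_S\mathbf 1_S^T=EP^2=M$, so the expected number of nonzeros is at most $C\operatorname{tr}(HM)$. Finally,

$$\operatorname{tr}(HM)\le\frac{\operatorname{tr}M}{N\lambda}=\frac N{\kappa\lambda},\qquad\operatorname{tr}(HM)\le N\theta(\mathcal D)\,d_\lambda\le\frac{Nd_\lambda}{\sqrt\kappa}.$$

Markov's inequality completes this part.

(b) Let $\mu=1/\lceil4\kappa_0\rceil=e^{-2t}$, so that $\lambda\le\mu/100$. Let $d\ge2/\lambda$ be a multiple of $1/\mu$. For a vertex $x$ of $\{0,t\}^d$, form a dataset from $\mu d$ copies of $x$ and its $d$ neighbors $y$. Then $d\le N\le2d$ and $\mathbf 1^TK\mathbf 1\le4\mu d^2$, so $\kappa\ge\kappa_0$. Call $x$ *good* if the approximation holds for this dataset.

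Let $x$ be good. Testing with the uniform probability vector on the copies of $x$ gives $0.49\le\|z(x)\|^2\le1.51$.

Next, let $\psi$ be a function on the neighbors. Test with the vector $a$ that puts weight $\psi(y)/d$ on each neighbor and spreads weight $-\sqrt\mu\,E\psi$ evenly over the copies of $x$. It satisfies $a^TKa\le E\psi^2/d$ and $\|a\|^2\le2E\psi^2/d$. With $e(y)=z(y)-\sqrt\mu\,z(x)$, we obtain $\|E[\psi e]\|^2\le3\lambda E\psi^2$. By duality,

$$E_y\langle w,e(y)\rangle^2\le3\lambda\|w\|^2\qquad\text{for all }w.\tag{12}$$

Now let $(x,y)$ be a uniform directed edge, and let $\chi$ indicate that both endpoints are good. Then $E\chi\ge0.8$. By (12) with $w=z(x)$,

$$E\,\chi\langle z(x),z(y)\rangle\ge0.8\cdot0.49\sqrt\mu-\sqrt{3\lambda\cdot1.51}\ge0.17\sqrt\mu.$$

On the other hand, argue as in (10) and apply (12) to the coordinate vectors. This gives

$$E\,\chi\langle z(x),z(y)\rangle\le E\,\chi\sum_{b\in\operatorname{supp}z(x)}z_b(y)^2\le3.02\,\mu+6\lambda R.$$

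Since $\mu\le1/2000$, we get $6\lambda R\ge0.1\sqrt\mu$. The bound $\mu\ge1/(5\kappa_0)$ finishes the proof. ∎

## 7 Conclusions

The advantage of Random Binning is governed by the kernel matrix at twice the bandwidth, and it equals $\sqrt\kappa$ in the worst case. Among oblivious maps whose guarantees depend only on the kernel matrix, RB is optimal in the worst case. It is also optimal up to a constant on each dataset with an irrelevant attribute appended. Anchoring the bins at data points raises the speedup to $\kappa$, which is optimal, and the construction extends to the Gaussian and Matérn kernels.

The results have three limits. The lower bounds use high-dimensional copies of the data, so they do not exclude gains from a small ambient dimension. The instance bound of Theorem 2(a) concerns guarantees that are uniform in $\lambda$; at a fixed small $\lambda$ we prove only the worst-case bounds of Theorems 3 and 6. Finally, anchoring reduces storage and the cost of each solver pass, but our constructions take longer than the size of their output. Whether they can be made to run in time proportional to it remains open.
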